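\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Op}{{\rm O}}
\newcommand{\Id}{{\rm I}}
\newcommand{\dab}{\partial^\alpha_{\x}\partial^\beta_{\y}}

\begin{document}

\title{On the exact loss of smoothness in Mercer's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a positive definite kernel of class $C^r$ on a Lipschitz domain in $\mathbb R^n$. We prove that its Mercer series converges in $C^t$ for every $t<t_*=r-\frac{rn}{2(r+n)}$. The error after $N$ terms is $\mathcal O(N^{-e})$, where $e=\frac{r-t}{n}-(\frac tr-\frac12)_+$. The threshold and the exponent are optimal, and no other expansion of the kernel into a sum of squares improves them. In fact, we construct a $C^r$ kernel that, for $t>t_*$, cannot be approximated in $C^t$ by any sums of products of functions from its reproducing kernel Hilbert space. For integer $r$ we determine exactly which partial derivatives can be taken term by term. As an application, we find the smoothness of the roots and powers of the integral operator. In particular, the power $\gamma$ preserves the class of $C^r$ Mercer kernels if and only if $\gamma=1$ or $\gamma>1+\frac{n}{2(r+n)}$.
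\end{abstract}

\section{Introduction}

In machine learning and numerical analysis a Mercer kernel is often replaced by a finite expansion, such as a truncated eigenfunction series or a Nystr\"om approximation~\cite{Williams}. Many methods also use derivatives of the kernel, for example learning with gradient data~\cite{Zhou} and collocation for differential equations~\cite{Kansa}. Mercer's theorem guarantees that the eigenfunction series of a continuous kernel converges in the space of continuous functions. This note determines what becomes of that statement when continuity is replaced by $C^r$ smoothness.

Let $\Om\subseteq\mathbb R^n$ be the closure of a bounded Lipschitz domain. For real $s\geq0$, the space $C^s$ consists of functions whose derivatives of order at most $\lfloor s\rfloor$ are continuous up to the boundary. If $s$ is not an integer, the derivatives of order $\lfloor s\rfloor$ must also be H\"older continuous with exponent $s-\lfloor s\rfloor$. The norm is the largest of the corresponding suprema and H\"older constants. We write $(f\otimes g)(\x,\y)=f(\x)g(\y)$.

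A Mercer kernel is a continuous symmetric function $K:\Om\times\Om\to\mathbb R$ that is positive definite, in the sense that all its Gram matrices are positive semidefinite. Let $\HK$ be its reproducing kernel Hilbert space (RKHS), and let $\Op_K[\phi](\x)=\int_{\Om}K(\x,\y)\phi(\y)d\y$. Denote by $\lambda_1\geq\lambda_2\geq\cdots$ the positive eigenvalues of $\Op_K$ and by $\phi_i$ the corresponding eigenfunctions, orthonormal in $L_2(\Om)$. For a kernel of finite rank the sequence $\lambda_i$ is continued by zeros. We study the remainder
$$
K_N=K-\sum_{i=1}^N\lambda_i\,\phi_i\otimes\phi_i .
$$

For $K\in C^{2m}$, Takhanov~\cite{Takhanov} used the Gagliardo--Nirenberg inequality to estimate $\|K_N\|_\infty$ by $(\sum_{i>N}\lambda_i)^{\frac m{m+n}}$ and by $(\sum_{i>N}\lambda_i^2)^{\frac m{2m+n}}$. His argument relies on the fact, going back to Kadota~\cite{Kadota}, that $\dab K_N\to0$ uniformly when $|\alpha|,|\beta|\leq m$. This gives convergence in $C^m$, so half of the smoothness is lost, although every term of the series belongs to $C^{2m}$. The recent Sobolev--Mercer expansions of Rademacher~\cite{Rademacher} likewise assume mixed derivatives of the same order in both arguments.

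Fix a real number $r>0$. For $a,b\in[0,r]$ let
$$
\kappa(a)=\max\Big\{\frac{a+n/2}{r+n},\ \frac ar\Big\},\qquad
e(a,b)=\Big(1+\frac rn\Big)\big(1-\kappa(a)-\kappa(b)\big).
$$
The first expression in the maximum is the larger one when $a\leq r/2$. For $a+b\leq r$ a direct computation gives
$$
e(a,b)=\frac{r-a-b}{n}-\Big(\frac{\max\{a,b\}}{r}-\frac12\Big)_+ .
$$
The function $e(t,0)$ decreases in $t$ and vanishes at
$$
t_*=r-\frac{rn}{2(r+n)} .
$$
In the following theorems $\alpha,\beta$ are multi-indices, $a=|\alpha|$, $b=|\beta|$ and $a+b\leq r$. Positive constants $C,C',c$ depend only on $\Om$, $r$ and the exponents involved.

\begin{theorem}\label{upper}
Let $K$ be a Mercer kernel with $\|K\|_{C^r(\Om\times\Om)}\leq1$.
\begin{enumerate}
\item[(i)] If $e(a,b)>0$, then
$$
\|\dab K_N\|_\infty\leq C\lambda_{N+1}^{1-\kappa(a)-\kappa(b)}\leq C'N^{-e(a,b)} .
$$
For every real $t\in[0,t_*)$,
$$
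\|K_N\|_{C^t}\leq C\lambda_{N+1}^{1-\kappa(t)-\kappa(0)}\leq C'N^{-e(t,0)} .
$$
\item[(ii)] If $e(a,b)=0$ and $r$ is an integer, then $\|\dab K_N\|_\infty\to0$.
\end{enumerate}
\end{theorem}

The loss $r-t_*$ is smaller than both $r/2$ and $n/2$. For example, if $n\leq2$ and $r\geq1$, the series converges in $C^{r-1}$. For $r=2m$ and $a=b=0$ the bound is $C\lambda_{N+1}^{2m/(2m+n)}$, which implies both estimates quoted above. The range $a,b\leq r/2$ needs only an interpolation argument of the kind used for power spaces in~\cite{SteinwartScovel,Fischer}. Our main interest is the range $\max\{a,b\}>r/2$, where the second term of $e(a,b)$ appears.

One could suspect that this term is a defect of eigenfunctions, which another measure, another basis of $\HK$ or a summation method would remove. Our main result shows that it cannot be removed. A norm is understood to be $+\infty$ if the function lacks the required smoothness.

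\begin{theorem}\label{lower}
For every $r>0$ there is a Mercer kernel $K\in C^r(\Om\times\Om)$ with the following properties.
\begin{enumerate}
\item[(i)] For every finite sum $L=\sum_jf_j\otimes g_j$ with $f_j,g_j\in\HK$,
$$
\|\dab(K-L)\|_\infty\geq c\quad\text{if }e(a,b)<0,\qquad
\|K-L\|_{C^t}\geq c\quad\text{if }t_*<t\leq r .
$$
\item[(ii)] Let $N\geq2$, and let $L$ be a kernel of rank at most $N$ such that $L$ and $K-L$ are positive definite. Then
\begin{align*}
\|\dab(K-L)\|_\infty&\geq cN^{-e(a,b)}(\log N)^{-2r-3}&&\text{if }e(a,b)\geq0,\\
\|K-L\|_{C^t}&\geq cN^{-e(t,0)}(\log N)^{-2r-3}&&\text{if }0\leq t\leq t_* .
\end{align*}
\end{enumerate}
\end{theorem}

Both parts apply to the partial sums of every pointwise representation $K=\sum_jf_j\otimes f_j$, since such $f_j$ necessarily lie in $\HK$~\cite{Aronszajn}. They also apply to Mercer sums with respect to any measure, and to Nystr\"om and pivoted Cholesky approximations with any nodes. Thus the ordinary Mercer series has the best possible threshold and, up to a logarithmic factor, the best possible speed among all these methods.

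For integer $r$ the two theorems give a complete classification. \emph{The derivative $\dab$ can be applied term by term, with uniform convergence, to the Mercer series of every $C^r$ kernel if and only if $e(a,b)\geq0$.} Already on an interval there is a $C^1$ Mercer kernel that is not a $C^1$-convergent sum of squares.

Theorem~\ref{lower} is related to Mazur's Problem 153 in the Scottish Book, which asks whether a continuous function of two variables is a uniform limit of sums of products of its own sections. Grothendieck~\cite{Grothendieck} showed that this is equivalent to the approximation problem for Banach spaces, and Enflo~\cite{Enflo} gave a negative answer. For positive definite kernels the answer is positive, by Mercer's theorem. Our results locate the order of smoothness at which positivity stops being sufficient. We use Enflo's normalized traces and the matrix from Davie's version of his counterexample~\cite{Davie}. The new step is to place the two factors of this matrix at two different spatial scales, so that it becomes an off-diagonal block of a smooth positive definite kernel.

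\section{Proof of the main theorems}

Functions of class $C^s$ on $\Om$ or $\Om\times\Om$ extend to the whole Euclidean space with comparable norms, by Whitney's theorem. We may therefore use Taylor's formula with its usual remainder estimates. We also need two known propositions.

\begin{proposition}[\cite{CuckerZhou}, Theorem 4.12; \cite{Zhou}, Theorem 1]\label{rkhs}
The functions $\sqrt{\lambda_i}\phi_i$ with $\lambda_i>0$ form an orthonormal basis of $\HK$. If $K\in C^{2m}(\Om\times\Om)$ for an integer $m\geq0$, then $\HK\subseteq C^m(\Om)$. Moreover, for $|\alpha|\leq m$ we have $\partial^\alpha_{\x}K(\x,\cdot)\in\HK$ and
$$
\partial^\alpha f(\x)=\langle f,\partial^\alpha_{\x}K(\x,\cdot)\rangle_{\HK},\qquad f\in\HK .
$$
\end{proposition}

\begin{proposition}[Gagliardo--Nirenberg inequalities~\cite{BM1,BM2}]\label{GN}
Let $f\in C^s(\Om)$ and $0\leq s'\leq a\leq s$, where $s'<s$. Then
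\begin{align*}
\|f\|_{C^a}&\leq C\|f\|_{L_2}^{1-\theta}\|f\|_{C^s}^{\theta},&\theta&=\frac{a+n/2}{s+n/2},\\
\|f\|_{C^a}&\leq C\|f\|_{C^{s'}}^{1-\theta}\|f\|_{C^s}^{\theta},&\theta&=\frac{a-s'}{s-s'} .
\end{align*}
\end{proposition}

Until the end of the proof of Theorem~\ref{upper} we assume that $\|K\|_{C^r}\leq1$.

\begin{lemma}\label{embed}
For $f\in\HK$ and $g\in L_2(\Om)$ we have
$$
\|f\|_{C^{r/2}}\leq C\|f\|_{\HK},\qquad \|\Op_K[g]\|_{C^r}\leq C\|g\|_{L_2}.
$$
\end{lemma}

\begin{proof}
The second inequality follows by differentiation under the integral sign. For the first, write $r/2=m+\theta$ with $m$ an integer and $0\leq\theta<1$. For $|\alpha|\leq m$ let $G=\partial^\alpha_{\x}\partial^\alpha_{\y}K$. If $\|f\|_{\HK}\leq1$, Proposition~\ref{rkhs} gives $|\partial^\alpha f(\x)|^2\leq G(\x,\x)\leq1$ and
$$
|\partial^\alpha f(\x)-\partial^\alpha f(\x')|^2\leq G(\x,\x)-G(\x,\x')-G(\x',\x)+G(\x',\x').
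$$
Suppose that $|\alpha|=m$ and $\theta>0$. Then $G\in C^{2\theta}$ with $2\theta<2$. At the four points above, $G$ differs by at most $C|\x-\x'|^{2\theta}$ from its Taylor polynomial at $(\x,\x)$ of degree $\lfloor2\theta\rfloor\leq1$. The alternating sum vanishes on such polynomials, so it is at most $C|\x-\x'|^{2\theta}$.
\end{proof}

We apply the Gagliardo--Nirenberg inequalities to linear combinations of eigenfunctions. The two estimates of Lemma~\ref{embed} produce the two branches of $\kappa$.

\begin{lemma}\label{bernstein}
Let $a,b\in[0,r]$ be real, and let $\ell,\ell'$ be linear functionals of norm at most one on $C^a(\Om)$ and $C^b(\Om)$ respectively. For $\lambda>0$ and $\gamma>\kappa(a)+\kappa(b)$,
\begin{align}
\sum_{i:\,\lambda_i\geq\lambda}\ell(\phi_i)^2&\leq C\lambda^{-2\kappa(a)},\label{head}\\
\sum_{i>N}\lambda_i^\gamma|\ell(\phi_i)\ell'(\phi_i)|&\leq C\lambda_{N+1}^{\gamma-\kappa(a)-\kappa(b)}.\label{tail}
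\end{align}
Moreover, $\lambda_N\leq CN^{-1-r/n}$.
\end{lemma}

\begin{proof}
Let $f=\sum_{\lambda_i\geq\lambda}c_i\phi_i$ with $\sum c_i^2=1$. Then $\|f\|_{\HK}\leq\lambda^{-1/2}$, and $f=\Op_K[g]$ with $\|g\|_{L_2}\leq\lambda^{-1}$. By Lemma~\ref{embed},
$$
\|f\|_{L_2}=1,\qquad\|f\|_{C^{r/2}}\leq C\lambda^{-1/2},\qquad\|f\|_{C^r}\leq C\lambda^{-1}.
$$
Apply Proposition~\ref{GN} to the first two norms if $a\leq r/2$, and to the last two if $a\geq r/2$. In both cases $\|f\|_{C^a}\leq C\lambda^{-\kappa(a)}$. Maximizing $\ell(f)$ over the coefficients $c_i$ gives~\eqref{head}.

Group the indices $i>N$ according to the inequalities $2^{-j-1}\lambda_{N+1}<\lambda_i\leq2^{-j}\lambda_{N+1}$, $j\geq0$. By the Cauchy--Schwarz inequality and~\eqref{head}, the $j$th group contributes at most $C(2^{-j}\lambda_{N+1})^{\gamma-\kappa(a)-\kappa(b)}$. Summation over $j$ gives~\eqref{tail}.

Finally, if $\lambda_N>0$, then~\eqref{head} for point evaluations yields
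$$
N=\int_{\Om}\sum_{i\leq N}\phi_i(\x)^2d\x\leq C\lambda_N^{-n/(r+n)}.\qedhere
$$
\end{proof}

The eigenvalue estimate in this lemma is classical~\cite{Reade,Kuhn}.

\begin{lemma}\label{holder}
If $0\leq t\leq r$ and $\gamma>\kappa(t)+\kappa(0)$, then $\sum_i\lambda_i^\gamma\phi_i\otimes\phi_i$ converges in $C^t(\Om\times\Om)$, and
$$
\Big\|\sum_{i>N}\lambda_i^\gamma\phi_i\otimes\phi_i\Big\|_{C^t}\leq C\lambda_{N+1}^{\gamma-\kappa(t)-\kappa(0)} .
$$
\end{lemma}

\begin{proof}
Consider a finite part of the sum over $i>N$. The value of any derivative of order at most $t$ has the form $\sum\lambda_i^\gamma\ell(\phi_i)\ell'(\phi_i)$, with $\ell,\ell'$ as in Lemma~\ref{bernstein} and $a+b\leq t$. So does a H\"older quotient of a highest derivative in which only one of $\x,\y$ varies. A general H\"older quotient is bounded by the sum of two such quotients.

The function $\kappa$ is convex and increasing, so $\kappa(a)+\kappa(b)\leq\kappa(t)+\kappa(0)$. Since $\lambda_1\leq C$, inequality~\eqref{tail} gives the stated bound for every finite part. In particular, the series is Cauchy in $C^t$.
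\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
(i) Take $\gamma=1$ in~\eqref{tail}. The differentiated series converges uniformly. Since the original series converges uniformly to $K$, the sum of the differentiated series is $\dab K$. The claims now follow from Lemmas~\ref{bernstein} and~\ref{holder}.

(ii) We may assume that $K$ has infinite rank and $a\geq b$. If $a\leq r/2$, then $e(a,b)=0$ forces $a=b=r/2$, which is Kadota's case. Indeed, Parseval's identity in $\HK$ gives
$$
\sum_i\lambda_i(\partial^\alpha\phi_i(\x))^2=\partial^\alpha_{\x}\partial^\alpha_{\y}K(\x,\x).
$$
This series and its analogue for $\beta$ converge uniformly by Dini's theorem, and the Cauchy--Schwarz inequality completes the argument.

Let $a>r/2$. Then $\kappa(b)=1-a/r<1/2$. We split the derivative in $\x$ into two parts. Since the boundary is Lipschitz, for each $\x\in\Om$ and each sufficiently small $h$ there is a ball $B\subseteq\Om$ of radius $ch$ whose points are within distance $h$ of $\x$. Let $\pi f$ be the orthogonal projection of $f$ in $L_2(B)$ onto the polynomials of degree at most $r$, and put
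$$
\ell_h(f)=\partial^\alpha(\pi f)(\x),\qquad \ell_h'(f)=\partial^\alpha f(\x)-\ell_h(f).
$$
By scaling, $|\ell_h(f)|\leq Ch^{-a}\sup_B|f|$. The functional $\ell_h$ vanishes on polynomials of degree less than $a$, and $\ell_h'$ vanishes on polynomials of degree at most $r$.

Let $\omega$ be a common modulus of continuity of the derivatives of order at most $r$ of a compactly supported extension of $K$. Subtracting Taylor polynomials at $\x$, of degrees $\lfloor r/2\rfloor$, $a$ and $r$ respectively, we obtain
\begin{equation}\label{split}
\begin{gathered}
|\ell_h(f)|\leq Ch^{r/2-a}\|f\|_{C^{r/2}},\qquad
|\ell_h'(\partial^\beta_{\y}K(\cdot,\y))|\leq C\omega(h),\\
|\ell_h'(K(\cdot,\z))|\leq Ch^{r-a}\omega(h).
\end{gathered}
\end{equation}
These bounds are uniform in $\x,\y,\z$. Now write
\begin{equation}\label{three}
\dab K_N(\x,\y)=\ell_h(\partial^\beta_{\y}K_N(\cdot,\y))+\ell_h'(\partial^\beta_{\y}K(\cdot,\y))-\sum_{i\leq N}\lambda_i\ell_h'(\phi_i)\partial^\beta\phi_i(\y),
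\end{equation}
and let $\lambda=\lambda_{N+1}$.

By part (i), $\partial^\beta_{\y}K_N(\cdot,\y)=\sum_{i>N}\lambda_i\partial^\beta\phi_i(\y)\phi_i$. By~\eqref{tail}, the norm of this function in $\HK$ is at most $C\lambda^{1/2-\kappa(b)}$. Lemma~\ref{embed} and~\eqref{split} therefore bound the first term of~\eqref{three} by $Ch^{r/2-a}\lambda^{a/r-1/2}$.

The numbers $\lambda_i\ell_h'(\phi_i)$ are the Fourier coefficients of $\z\mapsto\ell_h'(K(\cdot,\z))$ with respect to $\{\phi_i\}$. Bessel's inequality, \eqref{split} and~\eqref{head} bound the last term of~\eqref{three} by $Ch^{r-a}\omega(h)\lambda^{a/r-1}$.

Taking $h=R\lambda^{1/r}$ with a fixed $R$, we get for all large $N$
$$
\|\dab K_N\|_\infty\leq CR^{r/2-a}+C(1+R^{r-a})\,\omega(R\lambda_{N+1}^{1/r}).
$$
Let first $N\to\infty$ and then $R\to\infty$.
\end{proof}

We turn to the construction of the kernel of Theorem~\ref{lower}. Let $J_0,J_1,\dots$ be disjoint sets with $|J_k|=3\cdot2^k$, and let $J$ be their union. We regard $\mathbb R^{J_k}$ as a subspace of $l^2(J)$. The next lemma is a real form of Davie's construction~\cite{Davie}, see also~\cite[Section 2.d]{LT}. Its short proof is included.

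\begin{lemma}\label{davie}
The spaces $\mathbb R^{J_k}$ have orthonormal bases $\{p_{k,j}\}_{j=1}^{2^k}\cup\{q_{k,j}\}_{j=1}^{2^{k+1}}$ with the following property. If
$$
P_k=\sum_jp_{k,j}p_{k,j}^T,\qquad Q_k=\sum_jq_{k,j}q_{k,j}^T,\qquad W_k=\sum_jq_{k,j}p_{k+1,j}^T,
$$
then all entries of $Q_k-2P_k$ and $W_k$ have absolute value at most $C\sqrt{k+1}\,2^{-k/2}$.
\end{lemma}

\begin{proof}
Let $m=3\cdot2^k$. The columns of the Hartley matrix $m^{-1/2}\big(\cos\frac{2\pi ij}m+\sin\frac{2\pi ij}m\big)_{i,j=1}^m$ form an orthonormal basis whose coordinates are at most $2^{-k/2}$ in absolute value. Divide this basis into $2^k$ triples. In each triple, independently and uniformly, choose one vector to be a $p$-vector, and let the other two be $q$-vectors.

An entry of $Q_k-2P_k$ is a sum of $2^k$ independent variables with mean zero, each bounded by $4\cdot2^{-k}$. By Hoeffding's inequality, its absolute value exceeds $s2^{-k/2}$ with probability at most $2\exp(-s^2/32)$. There are $9\cdot4^k$ entries, so for $s=C\sqrt{k+1}$ some choice works for all of them. Fix such a choice for every $k$.

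Now multiply the vectors $q_{k,j}$ by independent random signs. This does not change $Q_k$. Each of the $18\cdot4^k$ entries of $W_k$ becomes a sum of $2^{k+1}$ independent variables with mean zero, bounded by $2^{-k}$, and the same argument applies.
\end{proof}

Let $E=\{(k,j):k\geq0,\ 1\leq j\leq2^{k+1}\}$. For $\nu=(k,j)\in E$ put
$$
u_\nu=2^{-(k+1)/2}(q_{k,j}+p_{k+1,j}),\qquad v_\nu=2^{-(k+1)/2}(q_{k,j}-p_{k+1,j}).
$$
Fix a cube of side $\sigma\leq1$ inside $\Om$. Define two sequences of scales and two sequences of amplitudes by
$$
\rho_k=\frac{\sigma\,2^{-k/n}}{24(k+1)^2},\qquad h_k=2^{-k/r}\rho_k,\qquad
\xi_k=\frac{2^{k/2}h_k^{r/2}}{k+1},\qquad\zeta_k=\frac{2^{k/2}\rho_k^{r/2}}{k+1}.
$$
The fixed cube contains disjoint cubes of sides $\sigma/(2(k+1)^2)$, $k\geq0$. The $k$th of them contains $6\cdot2^k$ disjoint open cubes of side $\rho_k$. Hence we can assign to each $i\in J_k$ an open cube $D_i$ of side $h_k$ and an open cube $D_i'$ of side $\rho_k$, so that all these cubes are disjoint. Denote their centres by $\x_i$ and $\y_i$.

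Take $\eta\in C^\infty(\mathbb R^n)$ with compact support in $(-\frac12,\frac12)^n$ and equal to $\exp(z_1+\dots+z_n)$ near the origin. Thus $\partial^\alpha\eta(0)=1$ for all $\alpha$. For $i\in J_k$ let $\eta_i(\x)=\eta((\x-\x_i)/h_k)$ and $\widetilde\eta_i(\x)=\eta((\x-\y_i)/\rho_k)$. Define
$$
\psi_\nu=\sum_{l\geq0}\sum_{i\in J_l}\big(\xi_lu_\nu(i)\,\eta_i+\zeta_lv_\nu(i)\,\widetilde\eta_i\big),\qquad \Psi(\x)=(\psi_\nu(\x))_{\nu\in E}.
$$
At each point only finitely many $\psi_\nu$ are nonzero. Our kernel is
\begin{equation}\label{kernel}
K(\x,\y)=\langle\Psi(\x),\Psi(\y)\rangle_{l^2(E)} .
\end{equation}

\begin{lemma}\label{smooth}
The kernel~\eqref{kernel} is a Mercer kernel of class $C^r$.
\end{lemma}

\begin{proof}
It is positive definite by construction. Let $U=\sum_\nu u_\nu u_\nu^T$, $V=\sum_\nu v_\nu v_\nu^T$ and $A=\sum_\nu u_\nu v_\nu^T$. For $i\in J_k$ and $i'\in J_{k'}$, the $(i,i')$ entries of these matrices vanish unless $|k-k'|\leq1$. We have $U_{ii},V_{ii}\leq2^{-k}$, and therefore $|U_{ii'}|,|V_{ii'}|\leq C2^{-k}$. The matrix $A$ has an additional cancellation:
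\begin{align*}
A&=\sum_{k\geq0}2^{-k-1}(Q_k-P_{k+1}-W_k+W_k^T)\\
&=\tfrac12Q_0+\sum_{k\geq1}2^{-k-1}(Q_k-2P_k)+\sum_{k\geq0}2^{-k-1}(W_k^T-W_k).
\end{align*}
By Lemma~\ref{davie}, $|A_{ii'}|\leq C\sqrt{k+1}\,2^{-3k/2}$.

The kernel is the sum over $i,i'$ of the functions
$$
\xi_k\xi_{k'}U_{ii'}\,\eta_i\otimes\eta_{i'},\qquad
\zeta_k\zeta_{k'}V_{ii'}\,\widetilde\eta_i\otimes\widetilde\eta_{i'},\qquad
\xi_k\zeta_{k'}A_{ii'}\,(\eta_i\otimes\widetilde\eta_{i'}+\widetilde\eta_{i'}\otimes\eta_i),
$$
which have pairwise disjoint supports. Consecutive terms of each of the sequences $\rho_k,h_k,\xi_k,\zeta_k$ are comparable, and $h_k\leq\rho_k$. Up to a constant factor, the $C^r$ norms of the three functions are thus at most
\begin{gather*}
\xi_k^22^{-k}h_k^{-r}=(k+1)^{-2},\qquad \zeta_k^22^{-k}\rho_k^{-r}=(k+1)^{-2},\\
\xi_k\zeta_k\sqrt{k+1}\,2^{-3k/2}h_k^{-r}=(k+1)^{-3/2}\,2^{-k/2}(\rho_k/h_k)^{r/2}=(k+1)^{-3/2}.
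\end{gather*}
The $C^r$ norm of a finite sum of functions with disjoint supports is at most twice the largest of their norms. Hence the sum, ordered by $k$, converges in $C^r$.
\end{proof}

For a bounded operator $S$ on $l^2(E)$ let
$$
F_S(\x,\y)=\langle\Psi(\x),S\Psi(\y)\rangle,\qquad \tau_k(S)=2^{-k-1}\sum_{j=1}^{2^{k+1}}S_{(k,j),(k,j)} .
$$
In particular, $F_{\Id}=K$ and $\tau_k(\Id)=1$. These normalized traces can be recovered from point values of $F_S$.

\begin{lemma}\label{trace}
For $k\geq1$,
\begin{align}
\sum_{l=0}^k\frac1{\xi_l\zeta_l}\sum_{i\in J_l}F_S(\x_i,\y_i)&=\tau_k(S),\label{trace1}\\
\frac1{\zeta_k^2}\sum_{i\in J_k}F_S(\y_i,\y_i)&=\tau_k(S)+\tau_{k-1}(S).\label{trace2}
\end{align}
\end{lemma}

\begin{proof}
For $i\in J_l$ we have $\psi_\nu(\x_i)=\xi_lu_\nu(i)$ and $\psi_\nu(\y_i)=\zeta_lv_\nu(i)$. The left side of~\eqref{trace1} is therefore the finite sum
$$
\sum_{\nu,\nu'}S_{\nu\nu'}\sum_{i\in J_0\cup\dots\cup J_k}u_\nu(i)v_{\nu'}(i).
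$$
If $\nu\neq\nu'$, the inner sum vanishes, because $u_\nu$ and $v_{\nu'}$ involve different basis vectors. If $\nu=\nu'=(l,j)$, it equals $2^{-l-1}(1-1)=0$ for $l<k$, equals $2^{-k-1}$ for $l=k$, and vanishes for $l>k$. This proves~\eqref{trace1}.

The nonzero restrictions of the vectors $v_\nu$ to $J_k$ are $2^{-(k+1)/2}q_{k,j}$ for $\nu=(k,j)$ and $-2^{-k/2}p_{k,j}$ for $\nu=(k-1,j)$. They are mutually orthogonal, which gives~\eqref{trace2} in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $K$ be the kernel~\eqref{kernel}. Write $\|F\|_*$ for either $\|\dab F\|_\infty$ or $\|F\|_{C^t}$, and in the second case put $(a,b)=(t,0)$. Interchanging $\x$ and $\y$ if necessary, we assume that $a\geq b$. Let $e=e(a,b)$.

For $i\in J_l$, the function $F_S$ equals $F_S(\x_i,\y_i)\,\eta_i\otimes\widetilde\eta_i$ on $D_i\times D_i'$, and it equals $F_S(\y_i,\y_i)\,\widetilde\eta_i\otimes\widetilde\eta_i$ on $D_i'\times D_i'$. Differentiating at the centre, or taking the $C^t$ norm in $\x$ at $\y=\y_i$, we get
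$$
|F_S(\x_i,\y_i)|\leq Ch_l^a\rho_l^b\|F_S\|_*,\qquad |F_S(\y_i,\y_i)|\leq C\rho_l^{a+b}\|F_S\|_* .
$$
If $a>r/2$, then
$$
\frac{2^lh_l^a\rho_l^b}{\xi_l\zeta_l}=(l+1)^2\,2^{-l(a/r-1/2)}\rho_l^{a+b-r}\leq C(l+1)^{2r+2}2^{le},
$$
and~\eqref{trace1} gives
\begin{equation}\label{bound1}
|\tau_k(S)|\leq C\|F_S\|_*\sum_{l=0}^k(l+1)^{2r+2}2^{le}.
\end{equation}
If $a\leq r/2$, then $e=(r-a-b)/n$, and~\eqref{trace2} gives
\begin{equation}\label{bound2}
|\tau_k(S)+\tau_{k-1}(S)|\leq C(k+1)^2\rho_k^{a+b-r}\|F_S\|_*\leq C(k+1)^{2r+2}2^{ke}\|F_S\|_* .
\end{equation}

(i) Every function in $\HK$ has the form $\langle z,\Psi(\cdot)\rangle$ with $z\in l^2(E)$. Hence $L=F_S$ for an operator $S$ of finite rank, and $K-L=F_{\Id-S}$. The number $2^{k+1}|\tau_k(S)|$ does not exceed the trace norm of $S$, so $\tau_k(\Id-S)\to1$. The condition $e<0$ implies that $a>r/2$ and that the sum in~\eqref{bound1} is bounded in $k$. Applying~\eqref{bound1} to $\Id-S$ and letting $k\to\infty$, we obtain $1\leq C\|K-L\|_*$.

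(ii) Since $L$ and $K-L$ are positive definite, the rule $(\Psi(\x),\Psi(\y))\mapsto L(\x,\y)$ defines a nonnegative bilinear form of norm at most one on the closed span of $\Psi(\Om)$. Extend it by zero to the orthogonal complement. Then $L=F_S$, where $0\leq S\leq\Id$ and $S$ has rank at most $N$. In particular, ${\rm Tr}\,S\leq N$.

Let $k$ be the smallest integer with $2^k\geq N$. Then $\tau_k(\Id-S)\geq1/2$ and $\tau_{k-1}(\Id-S)\geq0$. As $e\geq0$, either~\eqref{bound1} or~\eqref{bound2} yields
$$
\tfrac12\leq C(k+1)^{2r+3}2^{ke}\|K-L\|_*\leq C'(\log N)^{2r+3}N^{e}\|K-L\|_* .\qedhere
$$
\end{proof}

\begin{remark}
The obstruction to sums of squares persists for strictly positive definite kernels. Let $t_*<t\leq r$, and let $\Phi$ be a smooth feature map of the Gaussian kernel $\Gamma$. Choose an integer $p>r$ so large that $\sum_l2^l\rho_l^p/(\xi_l\zeta_l)<\infty$. Take a bounded function $\vartheta$ on $(-\frac12,\frac12)^n$ that is orthogonal to the polynomials of degree less than $p$ and satisfies $\int\vartheta\eta=1$. In~\eqref{trace1}, replace the evaluations at $\x_i$ and $\y_i$ by the functionals
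$$
f\mapsto\int f(\x_i+h_l\z)\vartheta(\z)d\z,\qquad f\mapsto\int f(\y_i+\rho_l\z)\vartheta(\z)d\z .
$$
Their values on the $\psi_\nu$ are unchanged, and their values on $\Phi$ are $\mathcal O(\rho_l^p)$. So for the feature map $\Psi\oplus\varepsilon\Phi$, $0<\varepsilon\leq1$, identity~\eqref{trace1} holds with an error of at most $C\varepsilon\|S\|$. By Taylor's formula its left side is still at most $C\|F_S\|_{C^t}$, uniformly in $k$. Apply this to $\Id-S$, where $0\leq S\leq\Id$ has finite rank, and let $k\to\infty$. It follows that, for small $\varepsilon$, the kernel $K+\varepsilon^2\Gamma$ has no representation $\sum_jf_j\otimes f_j$ that converges in $C^t$.
\end{remark}

\section{Applications}

{\bf The smoothness of the kernel of $\Op_K^\gamma$.} For $\gamma>0$ let $K^\gamma$ denote the kernel of $\Op_K^\gamma$, when it exists. These kernels describe the interpolation spaces between $L_2$ and $\HK$~\cite{SteinwartScovel}, and sufficient conditions on the eigenvalues for their boundedness were studied in~\cite{Takhanov}. The next theorem determines how much smoothness of $K^\gamma$ follows from that of $K$, with no assumption on the eigenvalues.

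\begin{theorem}\label{powers}
Let $\gamma>0$, $\gamma\neq1$ and $0\leq t\leq r$.
\begin{enumerate}
\item[(i)] If $\gamma>\kappa(t)+\kappa(0)$, then $K^\gamma\in C^t$ for every Mercer kernel $K\in C^r$.
\item[(ii)] If $\gamma<\kappa(t)+\kappa(0)$, then there is a Mercer kernel $K\in C^r$ for which $\Op_K^\gamma$ has no kernel in $C^t$. For $t=0$ and $t=r$ this is also true when $\gamma=\kappa(t)+\kappa(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{holder}. For part (ii) it suffices to find, for every cube $D\subseteq\Om$, a family of smooth Mercer kernels $G$ of finite rank, supported inside $D\times D$, with $\|G\|_{C^r}$ bounded and $\|G^\gamma\|_{C^t}$ unbounded. Indeed, we can then take disjoint cubes and, after multiplication by constants, kernels $G_k$ on them with $\|G_k\|_{C^r}\leq2^{-k}$ and $\|G_k^\gamma\|_{C^t}\geq k$. For $K=\sum_kG_k$ the operator $\Op_K$ is an orthogonal sum. A continuous kernel of $\Op_K^\gamma$ would coincide with $G_k^\gamma$ on the square of the $k$th cube, so it cannot belong to $C^t$.

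Below, constants may depend on $D$. Fix three disjoint subcubes of $D$ and an integer $m\geq1$. We place smooth functions of unit $L_2$ norm in these subcubes.
\begin{itemize}
\item In the first, let $g$ be a fixed nonzero bump function multiplied by $\cos(x_1/h)$ and normalized. For $0\leq s\leq r$ we have $\|g\|_{C^s}\asymp h^{-s}$ as $h\to0$.
\item In the second, take $w_1,\dots,w_m$ with disjoint supports and $|w_l|\leq C\sqrt m$. Then $w=m^{-1/2}\sum_lw_l$ is bounded independently of $m$.
\item Let $\z$ be the centre of the third. Choose $\chi$ supported in the unit ball, with $\int\chi=0$ and $\int\chi^2=1$, and equal to a positive constant on a ball of radius $2\delta$ about the origin. For small $d>0$ put $d_l=\delta^ld$ and $\chi_l(\x)=d_l^{-n/2}\chi((\x-\z)/d_l)$, $1\leq l\leq m$.
\end{itemize}
Each $\chi_l$ is constant on the supports of the subsequent ones. Hence the system $\{g,w_l,\chi_l\}$ is orthonormal. With $\mu_l=d_l^{r+n}$, define the Mercer kernel
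$$
G=h^r(g+w)\otimes(g+w)+\sum_{l=1}^m\mu_l\big(2w_l\otimes w_l+w_l\otimes\chi_l+\chi_l\otimes w_l+2\chi_l\otimes\chi_l\big).
$$

We claim that $\|G\|_{C^r}\leq C$, with $C$ independent of $m$, once $h$ and $d$ are sufficiently small in terms of $m$. The first term has norm at most $C(1+\|w\|_\infty)+o(1)$ as $h\to0$. The terms of the sum that contain $w_l$ tend to zero in $C^r$ as $d\to0$. It remains to consider $\sum_l\mu_l\chi_l\otimes\chi_l$. The derivatives of order $j$ of its $l$th term are $\mathcal O(d_l^{r-j})$, which is summable for $j<r$. If $r$ is an integer, the derivatives of order $r$ of different terms have disjoint supports. If $\theta=r-\lfloor r\rfloor>0$, an increment of a highest derivative over a distance $s$ is at most $C\sum_l\min\{d_l^\theta,sd_l^{\theta-1}\}\leq Cs^\theta$. This proves the claim.

Suppose that $\gamma<\kappa(t)+\kappa(0)$. Take $m=1$ and $h^r=\mu_1=\mu\to0$. In the basis $g,w_1,\chi_1$ the operator $\Op_G$ has matrix $\mu M$, where
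$$
M=\begin{pmatrix}1&1&0\\1&3&1\\0&1&2\end{pmatrix}.
$$
This matrix has three distinct positive eigenvalues. Thus $M^\gamma=P(M)$, where $P$ is the polynomial of degree at most two that interpolates $x^\gamma$ at them. As $M_{13}=0$ and $(M^2)_{13}=1$, the entry $(M^\gamma)_{13}$ is the coefficient of $x^2$ in $P$. It is nonzero, because $x^\gamma$ is strictly convex or strictly concave. Also, $(M^\gamma)_{33}>0$. The terms $g\otimes\chi_1$ and $\chi_1\otimes\chi_1$ of $G^\gamma$ now give
$$
\|G^\gamma\|_{C^t}\geq c\mu^\gamma\max\{h^{-t}d_1^{-n/2},\ d_1^{-t-n}\}=c\mu^{\gamma-\kappa(t)-\kappa(0)}\to\infty .
$$

For the two cases of equality, fix $m$ and $d$ and let $h\to0$. The matrix of $\Op_G$ tends to the direct sum of a zero block, corresponding to $g$, and the blocks $\mu_lB$, where
$$
B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B^s=\frac12\begin{pmatrix}3^s+1&3^s-1\\3^s-1&3^s+1\end{pmatrix}.
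$$
Positive powers depend continuously on a positive semidefinite matrix. If $t=0$ and $\gamma=n/(r+n)$, then $\mu_l^\gamma=d_l^n$, so
$$
G^\gamma(\z,\z)\to\tfrac12(3^\gamma+1)\chi(0)^2\,m .
$$
If $t=r$ and $\gamma=1+s$ with $s=\kappa(0)$, then $\mu_l^s=d_l^{n/2}$. Since $\Op_G[g]=h^r(g+w)$, for $\x$ in the first subcube we have
$$
G^\gamma(\x,\z)=h^rg(\x)\,\Op_G^s[g+w](\z),\qquad \Op_G^s[g+w](\z)\to\tfrac12(3^s-1)\chi(0)\sqrt m .
$$
Hence $\|G^\gamma\|_{C^r}\geq c\sqrt m$ for small $h$. In both cases $m$ is arbitrary, which completes the proof.
\end{proof}

Let us note three consequences. The kernel $K^\gamma$ is continuous for every Mercer kernel $K\in C^r$ if and only if $\gamma>\frac n{r+n}$. For $r>n$, the square root $K^{1/2}$ belongs to $C^t$ for all $t<\frac{r-n}2$, and this threshold cannot be raised. Finally, the positive powers that preserve the class of $C^r$ Mercer kernels form the set
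$$
\{1\}\cup\Big(1+\frac n{2(r+n)},\ \infty\Big).
$$
So a power slightly greater than one can make a kernel less smooth, although it makes the eigenvalues decay faster.

{\bf The norms of eigenfunctions and their derivatives.} Keeping one term in~\eqref{head}, we obtain for $\|K\|_{C^r}\leq1$ and $0\leq a\leq r$
$$
\|\phi_N\|_{C^a(\Om)}\leq C\lambda_N^{-\kappa(a)},\qquad\text{in particular}\quad\|\phi_N\|_\infty\leq C\lambda_N^{-\frac n{2(r+n)}} .
$$
No smaller exponent works uniformly over these kernels. Indeed, every eigenvector of the matrix $M$ has nonzero first and last coordinates. Therefore the kernels $G$ with $m=1$ and $h^r=\mu_1=\mu$, which are bounded in $C^r$, have eigenvalues of order $\mu$ and eigenfunctions whose $C^a$ norms are at least $c\max\{h^{-a},d_1^{-a-n/2}\}=c\mu^{-\kappa(a)}$.

\end{document}
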